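\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathrm{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\emd}[1]{\|#1\|_{\mathrm{EMD}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Fourier algorithm for the earth mover distance]{A Sample-Optimal Sub-linear Time Fourier Algorithm for the Earth Mover Distance}
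\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Christlieb, Lawlor and Wang proposed measuring the error of a sparse Fourier transform in the earth mover distance (EMD). They left open the analysis of this error when frequencies are not recovered exactly. We treat the mass-weighted form of the distance for arbitrary complex spectra, on or off the grid, with no sparsity or separation assumption. For fixed $\eps,\gamma>0$, our randomized algorithm reads $\bigo(k\log^2N)$ nonadaptive samples and runs in time $k^{1+\gamma}\polylog(N)$. It returns $\bigo(k)$ modes whose EMD error is at most $2+\eps$ times that of the best $k$ modes, plus the resolution $1/N$. We prove two matching lower bounds. Every constant factor requires $\Omega(k\log^2(N/k))$ nonadaptive samples, which is one logarithm more than the usual $\ell_2$ guarantee needs when $k\le N^{1-c}$. Every factor below $2$ requires $\Omega(N)$ samples, even if they are chosen adaptively.
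\end{abstract}

\maketitle

\section{Introduction}

A sparse Fourier algorithm summarizes the spectrum of a signal of bandwidth $N$ by about $k\ll N$ modes, after reading a small part of the signal. Since \cite{GGIMS}, the usual requirement has been that the $\ell_2$ error of the summary be comparable to that of the best $k$ modes. The cost of this guarantee is well understood. It can be met in time $\bigo(k\log N\log(N/k))$ \cite{HIKP}. For polynomially bounded dynamic range it can be met with $\bigo(k\log N)$ samples \cite{IK}, even in sub-linear time \cite{Kap}, and $\Omega(k\log(N/k))$ nonadaptive measurements are necessary \cite{DIPW,PW}. See \cite{CL} for recent work in higher dimensions. For frequencies off the grid, the algorithm of \cite{PS} assumes a gap between them. The gap-free algorithms of \cite{CKPS,CCSW} approximate the signal on a time window, at a cost polynomial in $k$.

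The $\ell_2$ error ignores the geometry of the frequency axis. A mode misplaced by one bin is as wrong as a mode misplaced by half the band. A broadened spectral line may be discarded altogether, because it has little energy even when it has most of the mass. Lawlor, Wang and Christlieb \cite{LWC,CLW} therefore proposed the earth mover distance, with radar and wide-band spectral estimation in mind. In \cite{CLW} they gave a multiscale algorithm for exactly sparse signals in white noise and measured its EMD error experimentally. They bounded the error in the case where every frequency is found exactly, and singled out the remaining case as an important open question.

In this paper we determine what an EMD guarantee costs. We use the mass-weighted distance, which makes sense for every spectrum, and we ask for an error comparable to that of the best $k$ modes. We show that the factor $2+\eps$ can be achieved with $\bigo(k\log^2N)$ samples in time almost linear in $k$. For $k\le N^{1-c}$, no nonadaptive algorithm achieves a constant factor with asymptotically fewer samples. No algorithm with $o(N)$ samples achieves the factor $2-\eps$. To our knowledge this is the first sub-linear Fourier algorithm with such a guarantee. The lower bounds show that, although the EMD forgives small frequency errors, it is more expensive than $\ell_2$.

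The closest earlier results allow general linear measurements. Gupta, Indyk and Price \cite{GIP} and Indyk and Price \cite{IP} recover nonnegative images in the EMD, the latter from $\bigo(k\log(N/k))$ measurements. They use the pyramid transform of Indyk and Thaper \cite{IT}. In one dimension the problem amounts to $L^1$ approximation by histograms, for which general sketches achieve the factor $1+\eps$ \cite{GGIKMS}. The barrier at $2$ is thus caused by the restriction to Fourier samples. Mo and Duarte \cite{MD} use the EMD for compressive parameter estimation. Recovery of wavelet coefficients from Fourier samples by convex programming is studied in \cite{KW,AHPR}.

We borrow several ideas. We use a smoothed version of the pyramid in \cite{IT}. We reuse one set of samples while halving an $\ell_\infty$ error, as in \cite{IK}. Large coefficients are located by the multiscale recursion of \cite{CLW}, run with a large base. The final step, which avoids adding up the errors of $\log N$ scales, resembles arguments for learning histograms from random draws, where the factor $2$ also appears \cite{CDSS,ADLS,HJOR}. Our first lower bound combines the geometric layers of \cite{DIPW} with the Gaussian channel argument of \cite{PW}.

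Section~\ref{sec:prelim} fixes the model and states the results. Section~\ref{sec:env} develops a subroutine that handles one scale, and Section~\ref{sec:multi} builds the multiscale algorithm from it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and brief review}
Let $\T=\R/\Z$ and $\e(x)=\exp(2\pi\ii x)$, and let $\|x\|_\Z$ be the distance from $x$ to $\Z$. A \emph{spectrum} is a complex Borel measure $\mu$ on $\T$. An algorithm has access to the samples
\[
S(n)=\int_\T\e(nx)\,d\mu(x),\qquad n\in\Z .
\]
The signal $\sum a_\omega\e(\omega t)$ of \cite{CLW}, read at the times $t=n/N$, corresponds to $\mu=\sum a_\omega\delta_{\omega/N}$. A measure is \emph{$k$-sparse} if it is supported on at most $k$ points. Arithmetic, rounding and evaluation of $\e(x)$ have unit cost. The letters $C,c$ denote positive absolute constants that may change between occurrences.

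For functions on $\T$ we write $\ip{U}{u}=\int Uu$ and $\wh U(n)=\int U(x)\e(-nx)\,dx$. If $U$ has bounded variation, then $dU$ is its derivative and $\TV(U)=|dU|(\T)$. For $y:\Z_L\to\C$ we write $\wh y(s)=\sum_uy(u)\e(-su/L)$.

We use two classical kernels; see \cite{DL}. The first is
\[
\Phi_p(x)=\Bigl(\frac{\sin\pi px}{p\sin\pi x}\Bigr)^2=\frac1p\sum_{|s|<p}\Bigl(1-\frac{|s|}p\Bigr)\e(sx),
\]
so that $p\Phi_p$ is the Fej\'er kernel. It satisfies
\begin{equation}\label{eq:fejer}
0\le\Phi_p\le1,\qquad 1-2\pi p\|x\|_\Z\le\Phi_p(x)\le(2p\|x\|_\Z)^{-2}.
\end{equation}
The second is the de la Vall\'ee Poussin kernel $V_a=4a\Phi_{2a}-a\Phi_a$. It is even, and its Fourier coefficients lie in $[0,1]$. They equal $1$ for $|n|\le a$ and vanish for $|n|\ge2a$. By the inequalities of Bernstein and Jackson,
\begin{equation}\label{eq:vp}
\|V_a\|_1\le3,\qquad\|V_a'\|_1\le Ca,\qquad\|U-V_a*U\|_1\le C\,\TV(U)/a .
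\end{equation}

We need the following version of \cite[Theorem 4.2]{CLW}.

\begin{lem}\label{lem:clw}
Let $\beta\ge2$ be an integer, and suppose that $\|\beta^mx-b_m\|_\Z<1/(4\beta)$ for $0\le m<M$. Put $x_0=b_0$ and
\[
x_m=x_{m-1}+\beta^{-m}\Bigl((b_m-\beta^mx_{m-1})\bmod[-\tfrac12,\tfrac12)\Bigr).
\]
Then $\|x-x_{M-1}\|_\Z<1/(4\beta^M)$.
\end{lem}

\begin{proof}
Suppose inductively that $x-x_{m-1}\equiv t \pmod 1$ with $|t|<1/(4\beta^m)$. Then $b_m-\beta^mx_{m-1}\equiv\beta^mt+t'$ with $|t'|<1/(4\beta)$, and this representative lies in $(-\frac12,\frac12)$. Hence $x-x_m\equiv-\beta^{-m}t'$.
\end{proof}

\subsection{Earth mover distance}
We use the Kantorovich--Rubinstein norm
\[
\emd{\mu}=\sup\Bigl\{\Bigl|\int f\,d\mu\Bigr|:\ f:\T\to\C\text{ is $1$-Lipschitz and }|f(0)|\le1\Bigr\}.
\]
For a difference of probability measures this is the usual earth mover distance. In general, moving a coefficient $a$ over a distance $t$ costs $|a|t$, and creating it costs between $|a|$ and $\frac32|a|$.

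The distance EMD(1) of \cite{CLW} matches modes at the cost $|\omega-\wt\omega|/N+|a-\wt a|$. For lists of equal length with true coefficients of modulus one, our distance is at most $\frac32$ times theirs. There is no reverse inequality, because our norm weights each mode by its size and lets neighbouring modes merge.

The benchmark for an algorithm is
\[
E_k(\mu)=\inf\{\emd{\mu-\nu}:\ \nu\text{ is $k$-sparse}\}.
\]
Let $F_\mu$ be the mean-zero function with $dF_\mu=\mu-\mu(\T)\delta_0$. Then $\int f\,d\mu=f(0)\mu(\T)-\ip{F_\mu}{f'}$, and $f'$ ranges over the mean-zero functions bounded by $1$. Therefore
\begin{equation}\label{eq:prim}
\emd{\mu}=|\mu(\T)|+\min_{b\in\C}\|F_\mu-b\|_1,\qquad
\wh F_\mu(n)=\frac{S(-n)-S(0)}{2\pi\ii n}\quad(n\ne0).
\end{equation}
Our task is thus to approximate $F_\mu$ in $L^1$ by a step function, using few of its Fourier coefficients.

\subsection{Main results}
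An algorithm is \emph{nonadaptive} if its set of sample times, which may be random, does not depend on the signal.

\begin{theo}\label{thm:upper}
Let $N\ge2$, $1\le k\le N$ and $\eps,\gamma\in(0,1)$. There is a nonadaptive randomized algorithm that reads
\[
\bigo\bigl(\eps^{-4}\gamma^{-2}\,k\log^2(N/\eps)\bigr)
\]
samples, all at times $|n|=\bigo(N/\eps)$, and runs in time $(k/\eps^4)^{1+\gamma}\polylog(N/\eps)$. For every spectrum with $|\mu|(\T)\le1$, it returns an $\bigo(k/\eps^2)$-sparse measure $\nu$ such that, with probability at least $9/10$,
\[
\emd{\mu-\nu}\le(2+\eps)E_k(\mu)+1/N .
\]
\end{theo}

By scaling, any known bound on $|\mu|(\T)$ can be used, and it multiplies the term $1/N$. For a discrete Fourier transform of length $N$ the samples are $N$-periodic. We may then apply the theorem with any fixed power of $N$ in place of $N$, which makes the additive term polynomially small.

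In the two lower bounds the output need not be sparse and the running time is unrestricted.

\begin{theo}\label{thm:lower}
Let $\Gamma\ge2$, $k\ge3$ and $N/k\ge\Gamma^{C}$. Suppose that, for every spectrum with $|\mu|(\T)\le1$, a nonadaptive algorithm achieves $\emd{\mu-\nu}\le\Gamma E_k(\mu)+1/N$ with probability at least $2/3$. Then its expected number of samples is at least
\[
c\,k\log^2(N/k)/\log^2\Gamma .
\]
\end{theo}

\begin{theo}\label{thm:two}
Fix $\eps\in(0,1)$, and let $k\ge2$. Suppose that, for every spectrum with $|\mu|(\T)\le1$, a possibly adaptive algorithm achieves $\emd{\mu-\nu}\le(2-\eps)E_k(\mu)+1/N$ with probability at least $2/3$. Then it reads $\Omega_\eps(N)$ samples in the worst case.
\end{theo}

\subsection{Noise model}
Theorem~\ref{thm:upper} already allows arbitrary perturbations of the spectrum. It also extends to the noise model of \cite{CLW}, in which each reading has an independent additive error of mean zero and variance $\sigma^2$. A time may be read more than once.

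\begin{coro}\label{cor:noise}
Let $\sigma\le N$, and let $M$ be at least a sufficiently large constant times the sample bound of Theorem~\ref{thm:upper}. From $\bigo(M)$ noisy readings, and with $\bigo(M)$ additional time, the algorithm achieves
\[
\emd{\mu-\nu}\le(2+\eps)E_k(\mu)+\frac1N+\frac{C\sigma\log M}{\sqrt M}
\]
with probability at least $4/5$.
\end{coro}

This bound holds whether or not any individual frequency can be identified.

\section{Recovery Under a Fixed Envelope}\label{sec:env}

Our algorithm will apply the same random samples to many residuals, and these residuals depend on the randomness. They will all be dominated by one deterministic vector $w\ge0$, which we call an \emph{envelope}. We therefore need subroutines that succeed simultaneously for all vectors under a given envelope. The subroutines do not know $w$. In this section $\eta\in(0,1)$ is fixed, and implied constants may depend on it.

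\subsection{Coefficient estimation}
Let $L$ have no prime factors other than $2$ and $3$, and let $\alpha$ be a uniformly random unit of $\Z_L$. If $u\ne0$ has order $q$, then $\alpha u/L$ is uniform on the reduced fractions with denominator $q$. There are at least $q/3$ of these, and at most $2tq$ of them are within $t$ of $0$. So $\Pr(\|\alpha u/L\|_\Z\le t)\le6t$ for all $t>0$.

Put $\Phi_p^*(x)=\max_{|h|\le1/p}\Phi_p(x+h)$. By \eqref{eq:fejer} we have $\Phi^*_p(x)\le C(1+p\|x\|_\Z)^{-2}$, and hence
\begin{equation}\label{eq:hash}
\E\,\Phi_p^*(\alpha u/L)\le C/p\qquad(u\ne0).
\end{equation}
This gives the following form of the standard median estimator \cite{HIKP,IK}.

\begin{lem}\label{lem:point}
Let $K\ge1$, and let $\alpha_1,\dots,\alpha_T$ be independent random units of $\Z_L$. For some $p=\bigo(K)$ there is an estimator $\wt y$ that reads only the values $\wh y(s\alpha_t)$ with $|s|<p$. It uses time $\bigo(TK\log 2K)$ for preprocessing and $\bigo(T)$ for each requested entry. For each $w\ge0$ with $\sum w\le K$, with probability at least $1-L\exp(-T/8)$,
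\[
|\wt y(u)-y(u)|\le\eta(1+w(u))\quad\text{for all $u$ and all $y$ with }|y|\le w .
\]
\end{lem}

\begin{proof}
The values read determine the trigonometric polynomials
\[
P_t(x)=\sum_{u'}y(u')\Phi_p(x-\alpha_tu'/L).
\]
Evaluate each $P_t$ by an FFT on a grid of spacing at most $\eta/(8p)$. By \eqref{eq:fejer}, its value at the grid point nearest to $\alpha_tu/L$ differs from $y(u)$ by at most
\[
\frac\eta2w(u)+\sum_{u'\ne u}w(u')\Phi_p^*\bigl(\alpha_t(u-u')/L\bigr).
\]
The last sum does not involve $y$. For a suitable $p=\bigo(K)$, it exceeds $\eta/2$ with probability at most $1/4$, by \eqref{eq:hash} and Markov's inequality. By Hoeffding's inequality, the probability that this happens for at least half of the $t$ is at most $\exp(-T/8)$. Let $\wt y(u)$ be the median of the $T$ values, taken separately in the real and imaginary parts. A union bound over $u$ finishes the proof.
\end{proof}

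\subsection{Frequency identification}
Estimating every entry would take time $L$. To find the large entries faster, we hash into many more than $K$ bins, so that a few repetitions isolate all of them. Computing these bins directly would take too many samples, so we estimate their contents with Lemma~\ref{lem:point}.

\begin{lem}\label{lem:heavy}
Let $L=2^j$ with $1\le j\le J$, let $2\le K\le2^J$, and let $\gamma\in(0,1)$. There is an algorithm that reads $\wh v$ on a random set of $\bigo(\gamma^{-2}KJ)$ positions, chosen independently of $v:\Z_L\to\C$. It returns a sparse vector $\wt v$ in time $\bigo(K^{1+\gamma}J^{C})$. For each $w:\Z_L\to[0,1]$ with $\sum w\le K$, with probability at least $1-1/(10J)$,
\[
\|\wt v-v\|_\infty\le\eta\quad\text{for all $v$ with }|v|\le w .
\]
The positions lie in $\bigo(\beta J^2)$ arithmetic progressions modulo $L$, each of length $\bigo(\beta K)$, where $\beta^2\le4(KJ)^\gamma$.
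\end{lem}

\begin{proof}
Put $\ell=\log_2(KJ)$, $b=\lceil\gamma\ell/2\rceil$, $\beta=2^b$ and $M=\lceil j/b\rceil$. Since $b\le\ell\le2J$, we have $M\le3J/b$.

\emph{One trial.} Choose a random unit $\alpha$ of $\Z_L$. Call $i$ \emph{isolated} if
\[
\sum_{i'\ne i}w(i')\Phi_p^*\bigl(\alpha(i-i')/L\bigr)\le\eta/16 .
\]
By \eqref{eq:hash}, we can choose $p=\bigo(\beta K)$ so that each $i$ is isolated with probability at least $1-1/\beta$. Let $L_1$ be the least power of $2$ with $L_1\ge32p$, and let $L_2$ be the least power of $3$ with $L_2\ge128\beta$. For $0\le m<M$, define a vector on the cyclic group $\Z_{L_1}\times\Z_{L_2}$ by
\[
y_m(h,h')=\sum_iv(i)\,\Phi_p\Bigl(\frac h{L_1}-\frac{\alpha i}L\Bigr)\Phi_{4\beta}\Bigl(\frac{h'}{L_2}-\frac{\beta^mi}L\Bigr).
\]
Its Fourier transform is supported on the pairs $(s,s')$ with $|s|<p$ and $|s'|<4\beta$. At such a pair it is a known multiple of $\wh v(\alpha s+\beta^ms')$.

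Replacing $v$ by $w$ in the definition gives an envelope $w_m$ for $y_m$. Its sum is $(L_1/p)(L_2/4\beta)\sum w=\bigo(K)$. Conditionally on $\alpha$, apply Lemma~\ref{lem:point} with accuracy $\eta/48$ and $T=\bigo(\ell)$ to estimate every entry of every $y_m$. For each row $h$ and each $m$, let $h'_m$ maximize $|\wt y_m(h,h')|$. Run the recursion of Lemma~\ref{lem:clw} on $b_m=h'_m/L_2$, and round the result to a point $i/L$. This gives one candidate $i$ for each row.

\emph{Isolated entries are found.} Suppose that these applications of Lemma~\ref{lem:point} succeed, that $i$ is isolated, and that $|v(i)|\ge\eta$. Choose $h/L_1$ nearest to $\alpha i/L$. In this row $w_m\le2$, so
\[
\Bigl|\wt y_m(h,h')-a\,\Phi_{4\beta}\Bigl(\frac{h'}{L_2}-\frac{\beta^mi}L\Bigr)\Bigr|\le\frac\eta8,
\qquad a=v(i)\Phi_p\Bigl(\frac h{L_1}-\frac{\alpha i}L\Bigr).
\]
By \eqref{eq:fejer} we have $|a|\ge0.9\eta$, and the factor $\Phi_{4\beta}$ is at least $0.9$ for some $h'$. At $h'_m$ this factor is therefore at least $0.9-\eta/(4|a|)>1/4$. Using \eqref{eq:fejer} again gives $\|b_m-\beta^mi/L\|_\Z<1/(4\beta)$. Since $\beta^M\ge L$, the candidate from row $h$ is $i$.

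\emph{Repetition.} Make $\bigo(\ell/b)$ independent trials. At most $K/\eta$ indices have $w(i)\ge\eta$. So, except with probability $1/(30J)$, each of them is isolated in some trial. The trials use Lemma~\ref{lem:point} a total of $\bigo(J^2)$ times, on groups of order $\bigo(\beta^2K)=\bigo(K^2J)$. A suitable $T=\bigo(\ell)$ makes their total failure probability at most $1/(30J)$.

Finally, estimate $v$ at all candidates by Lemma~\ref{lem:point} on $\Z_L$, with accuracy $\eta/2$ and $T=\bigo(J)$. This also fails with probability at most $1/(30J)$. Set $\wt v=0$ elsewhere. None of the three failure events depends on $v$, and outside them $\|\wt v-v\|_\infty\le\eta$.

The number of positions is $\bigo((\ell/b)M\ell K+JK)=\bigo(\gamma^{-2}KJ)$, and the time is $\bigo(\beta^2KJ^C)$. Fixing the trial, $m$ and $s'$ gives one progression of positions. The last step adds $\bigo(J)$ more progressions.
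\end{proof}

\section{A Multiscale Algorithm}\label{sec:multi}

The algorithm has two stages. The first estimates the smoothed mass of the spectrum near every dyadic interval, with a uniform bound on the error after weighting by the length of the interval. The second uses these estimates to choose $\bigo(k)$ modes.

\subsection{A smooth pyramid}
Let $\phi(x)=\max(0,1-|x|)$. Let $B$ be the quadratic B-spline supported on $[-1,2]$, so that $B'(x)=\phi(x)-\phi(x-1)$. Write $\phi_{j,i}$ and $B_{j,i}$ for the periodizations of $\phi(2^jx-i)$ and $B(2^jx-i)$, where $i\in\Z_{2^j}$. At each level $j$, both families sum to $1$.

For $\lambda=(j,i)$ with $j\ge1$, put $\chi_\lambda=\phi_{j,i+1}-\phi_{j,i}$. This function has mean zero and is bounded by $1$. It vanishes outside the image in $\T$ of the interval
\[
I_\lambda=\bigl((i-1)2^{-j},(i+2)2^{-j}\bigr).
\]
The \emph{pyramid} of a function $F$ of bounded variation consists of the numbers
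\begin{equation}\label{eq:pyr}
d_\lambda=\ip{F}{\chi_\lambda}=2^{-j}\int B_\lambda\,dF .
\end{equation}
A step function with $k$ jumps has at most $3k$ nonzero entries at each level, wherever its jumps lie. The next lemma inverts the pyramid in such a way that distant levels interact weakly.

\begin{lem}\label{lem:dual}
There are explicit mean-zero step functions $\xi_\lambda$, each with $\bigo(1)$ jumps and with $\TV(\xi_{j,i})\le C2^j$, that have the following properties.
\begin{enumerate}
\item[(a)] If $F$ has mean zero and bounded variation, and $u$ is bounded, then
\[
\ip Fu=\sum_{j\ge1}\sum_id_{j,i}\ip{\xi_{j,i}}u .
\]
\item[(b)] If $u$ is Lipschitz and $u'$ has bounded variation, then
\[
\|u\|_*:=\sum_\lambda|\ip{\xi_\lambda}u|\le C\sqrt{\|u\|_1\TV(u')} .
\]
\item[(c)] For all $a,j,l\ge1$ and all $i'$, we have $\sum_i|\ip{\xi_{l,i'}}{V_a*\chi_{j,i}}|\le C2^{-|j-l|}$.
\end{enumerate}
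\end{lem}

\begin{proof}
We start from a classical spline quasi-interpolant. With $h=2^{-j}$, define
\[
\kappa_{j,i}=-\tfrac12\delta_{ih}+2\delta_{(i+1/2)h}-\tfrac12\delta_{(i+1)h},\qquad
Q_jf(x)=\sum_{i\in\Z}\kappa_{j,i}(f)B(2^jx-i).
\]
If $f$ is continuous and $1$-periodic, then $Q_0f$ is constant and $Q_jf\to f$ uniformly. The refinement equation
\[
B(x)=\tfrac14B(2x+1)+\tfrac34B(2x)+\tfrac34B(2x-1)+\tfrac14B(2x-2)
\]
gives $Q_jf-Q_{j-1}f=\sum_{i\in\Z_{2^j}}\rho_{j,i}(f)B_{j,i}$, where
\begin{align*}
\rho_{j,2l}&=\kappa_{j,2l}-\tfrac34\kappa_{j-1,l}-\tfrac14\kappa_{j-1,l-1},\\
\rho_{j,2l+1}&=\kappa_{j,2l+1}-\tfrac34\kappa_{j-1,l}-\tfrac14\kappa_{j-1,l+1}.
\end{align*}
On $1,x,x^2$ the measure $\kappa_{j,i}$ takes the values $1$, $(i+\frac12)h$ and $i(i+1)h^2$. Substituting shows that $\rho_{j,i}$ annihilates all three. It therefore has three successive compactly supported primitives on $\R$. Let $\xi_{j,i}$ be the periodization of $2^j$ times the first of them.

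For (a), we may assume that $u$ has mean zero, so that $u=f'$ with $f$ periodic. Then $\rho_{j,i}(f)=-2^{-j}\ip{\xi_{j,i}}u$ and $\int f\,dF=-\ip Fu$. Integrate the telescoping series for $f$ against $dF$, which has total mass zero, and use \eqref{eq:pyr}.

By scaling and bounded overlap, $\sum_i|\xi_{l,i}|\le C2^l$ pointwise. Also $\xi_{l,i}=\Xi_{l,i}''$ for periodic functions with $\sum_i|\Xi_{l,i}|\le C2^{-l}$ and $\|\Xi'_{l,i}\|_1\le C2^{-l}$. Hence
\[
\sum_i|\ip{\xi_{l,i}}u|\le C\min\bigl(2^l\|u\|_1,\ 2^{-l}\TV(u')\bigr).
\]
Summing over $l$ gives (b).

For (c), move the convolution onto $\xi_{l,i'}$. By \eqref{eq:pyr}, the sum is at most $2^{-j}\TV(V_a*\xi_{l,i'})\le C2^{l-j}$. Integrating by parts and using $\sum_i|\chi_{j,i}'|\le C2^j$, it is also at most $C2^j\|V_a*\Xi'_{l,i'}\|_1\le C2^{j-l}$.
\end{proof}

For a finitely supported array $z$, put $G_z=\sum z_\lambda\xi_\lambda$. By (a),
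\begin{equation}\label{eq:resid}
\ip{F-G_z}u=\sum_\lambda(d_\lambda-z_\lambda)\ip{\xi_\lambda}u,\qquad
|\ip{F-G_z}u|\le\|d-z\|_\infty\|u\|_* .
\end{equation}

\subsection{Multiscale estimation of the pyramid}
Few Fourier coefficients give access only to band-limited versions of the $\chi_\lambda$, whose tails let a strong mode affect distant entries. We remove this effect by applying the band-limited functions only to a residual, which shrinks in each round.

\begin{prop}\label{prop:pyramid}
Let $2\le K\le2^J$ and $\gamma\in(0,1)$. Let $F$ have mean zero and bounded variation, with $\|F\|_\infty\le1$. Suppose that $\tau\ge2^{-J}$ satisfies
\begin{equation}\label{eq:level}
\sum_i\min(1,|d_{j,i}|/\tau)\le K\qquad\text{for every }j\ge1 .
\end{equation}
There is a nonadaptive algorithm, not given $\tau$, that reads $\bigo(\gamma^{-2}KJ^2)$ Fourier coefficients of $F$ and runs in time $\bigo(K^{1+\gamma}J^C)$. It returns an array $z$ supported on the levels $j\le J$, with at most $8K$ nonzero entries at each level. With probability at least $9/10$ we have $\|d-z\|_\infty\le5\tau$.
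\end{prop}

\begin{proof}
Put $\wt\chi_{j,i}=V_{A2^j}*\chi_{j,i}$, where $A$ is a positive integer. By \eqref{eq:vp} and Lemma~\ref{lem:dual}(b),
\[
\|\wt\chi_\lambda\|_*\le C,\qquad\|\chi_\lambda-\wt\chi_\lambda\|_*\le C/\sqrt A .
\]
Fix $A$ so that the second bound is at most $1/16$. For $j\le J$ define
\[
w_j(i)=\frac1{C_1}\Bigl(2^{-j}+\sum_\lambda\min(1,|d_\lambda|/\tau)\,|\ip{\xi_\lambda}{\wt\chi_{j,i}}|\Bigr).
\]
If the absolute constant $C_1$ is large enough, then $w_j\le1$ by the first bound, and $\sum_iw_j(i)\le K$ by \eqref{eq:level} and Lemma~\ref{lem:dual}(c). Draw one instance of Lemma~\ref{lem:heavy} for each $j\le J$, with $\eta=1/(32C_1)$. With probability at least $9/10$, each instance succeeds for its envelope $w_j$. We assume this from now on.

\emph{The iteration.} Start with $z=0$. For $r=0,\dots,J-1$, put $\tau_r=2^{-r}$ and do the following.
\begin{enumerate}
\item For each $j\le J$, apply the $j$th instance to the vector
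\[
v_j(i)=\ip{F-G_z}{\wt\chi_{j,i}}/(C_1\tau_r).
\]
Set $\wt d_{j,i}=\ip{G_z}{\chi_{j,i}}+C_1\tau_r\wt v_j(i)$.
\item Set $z'_\lambda=\wt d_\lambda$ if $|\wt d_\lambda|\ge\tau_r/4$. Set all other entries of $z'$ to zero.
\item If $z'$ has more than $8K$ nonzero entries at some level, or if $\|z'-z\|_\infty>2\tau_r$, stop and return $z$. Otherwise replace $z$ by $z'$.
\end{enumerate}

\emph{Samples and time.} With $L=2^j$ we have
\[
\wh v_j(s)=\frac L{C_1\tau_r}\sum_{\substack{n\equiv s\ (\mathrm{mod}\ L)\\|n|<2AL}}\bigl(\wh F(n)-\wh G_z(n)\bigr)\wh V_{AL}(n)\,\wh\chi_{j,0}(-n).
\]
Each position thus needs at most $4A$ coefficients of $F$, and these are the same in every round. This gives the sample bound.

The measure $dG_z$ has $\bigo(KJ)$ atoms and total variation $2^{\bigo(J)}$. By \eqref{eq:pyr}, each atom contributes to at most three of the numbers $\ip{G_z}{\chi_{j,i}}$ at each level. It remains to compute $\wh G_z$ along sequences $n_s\equiv n_0+s\alpha\pmod L$, where $0\le s<P$ and $|n_s|\le2AL$. We use Taylor expansion, as in \cite{AD}. For an atom at $x$, write $Lx=q+f$ and $P\alpha q/L=q'+f'$, with $q,q'\in\Z$ and $f,f'\in[0,1)$. Then
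\[
\e(-n_sx)=\e(-n_0q/L)\,\e(-sq'/P)\,\e(-f's/P)\,\e(-fn_s/L).
\]
The last two factors have bounded arguments. Expanding each to $\bigo(J)$ terms reduces the sum over atoms to $\bigo(J^2)$ FFTs of length $P$, with error $2^{-CJ}$ for any prescribed $C$. Summing over the progressions of Lemma~\ref{lem:heavy}, the levels and the rounds gives the time bound.

We compute each required value of $\wh v_j$ to within $\eta2^{-J}/C_1$. The computed values are then exact data for a vector $v_j'$ with $\|v_j'-v_j\|_\infty\le\eta2^{-J}/C_1$.

\emph{Correctness.} Let $r_*\le J$ be the least $r\ge0$ with $\tau_r\le\tau$. We claim that for $r\le r_*$ the algorithm completes $r$ rounds, after which
\begin{equation}\label{eq:inv}
|d_\lambda-z_\lambda|\le\min(\tau_r,|d_\lambda|)\qquad\text{for all }\lambda .
\end{equation}
Since $|d_{j,i}|\le2^{1-j}$, this holds for $r=0$, and it always holds at the levels $j>J$.

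Suppose that it holds for some $r<r_*$. Then $\tau_r>\tau$, so \eqref{eq:resid} gives $|v'_j|\le w_j$. Hence $\|\wt v_j-v_j\|_\infty\le2\eta$, and at the levels $j\le J$,
\[
|\wt d_\lambda-d_\lambda|\le2\eta C_1\tau_r+\tau_r\|\chi_\lambda-\wt\chi_\lambda\|_*\le\tau_r/8 .
\]
An entry kept in step (2) has $|d_\lambda|\ge\tau_r/8$, and a discarded entry has $|d_\lambda|\le3\tau_r/8$. So $z'$ satisfies \eqref{eq:inv} for $r+1$. It has at most $8K$ nonzero entries at each level by \eqref{eq:level}, and $\|z'-z\|_\infty\le\frac32\tau_r$. Step (3) therefore accepts it, which proves the claim.

After $r_*$ rounds the error is at most $\tau$. Later rounds may be inaccurate, but step (3) lets them change $z$ by at most $\sum_{r\ge r_*}2\tau_r\le4\tau$ in total.
\end{proof}

\subsection{Analysis of the sparse approximation}
Bounding the error of $G_z$ level by level would lose a factor $J$. We instead use $z$ to choose a partition, and then use $G_z$ only to compute one average on each part. Say that the hat $\phi_{j,i}$ \emph{lies in} an interval $I$ if $((i-1)2^{-j},(i+1)2^{-j})\subset I$.

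\begin{lem}\label{lem:flat}
Let $I\subset(0,1)$ be an open interval such that $|d_\lambda|\le\theta$ whenever $I_\lambda\subset I$. Then there is $b_I\in\C$ such that $|\ip{F-b_I}{\phi_{j,i}}|\le6\theta$ for every hat lying in $I$.
\end{lem}

\begin{proof}
Put $A_{j,i}=2^j\ip F{\phi_{j,i}}$. The hats of level $j$ lying in $I$ have consecutive indices, and neighbouring values of $A_{j,i}$ differ by at most $2^j\theta$. The hat $\phi_{j-1,l}$ lies in $I$ exactly when those with indices $2l-1,2l,2l+1$ at level $j$ do, and
\[
A_{j-1,l}=\tfrac14A_{j,2l-1}+\tfrac12A_{j,2l}+\tfrac14A_{j,2l+1}.
\]
Let $j_0$ be the least level with a hat lying in $I$. It has at most three such hats, since any four consecutive indices contain a triple $2l-1,2l,2l+1$. Let $b_I$ be one of their values $A_{j_0,i}$.

If $j>j_0$ and $\phi_{j,i}$ lies in $I$, then some $\phi_{j-1,l}$ with $|i-2l|\le2$ lies in $I$. For this hat, $|A_{j,i}-A_{j-1,l}|\le3\cdot2^j\theta$. Summing down to level $j_0$ gives $|A_{j,i}-b_I|\le6\cdot2^j\theta$.
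\end{proof}

\begin{prop}\label{prop:hist}
Let $F$ have mean zero and bounded variation, with $\|F\|_\infty\le U$ for a known $U\ge1$. Let $F^*$ be a step function on $\T$ with at most $k$ jumps, and let
\[
E\ge\max\bigl(\|F-F^*\|_1,\ 1/(3N)\bigr).
\]
There is a nonadaptive algorithm, not given $F^*$ or $E$, that returns a step function $H$ with $\bigo(k/\eps^2)$ jumps such that, with probability at least $9/10$,
\[
\|H-F^*\|_1\le\|F-F^*\|_1+\eps E .
\]
Its costs are those of Proposition~\ref{prop:pyramid} with $K=\bigo(k/\eps^4)$ and $J=\bigo(\log(kUN/\eps))$.
\end{prop}

\begin{proof}
It suffices to assume $\eps\le\frac12$ and to prove the bound with $C\eps$ in place of $\eps$. Put $g=F-F^*$ and
\[
m'=\lceil k/\eps^2\rceil,\qquad m=k+m',\qquad\delta=\eps^2E/m .
\]
Take $K=\lceil3k+10m/\eps^2\rceil$ and $J=\lceil\log_2(15mUN/\eps^2)\rceil$. At each level the pyramid of $F^*$ has at most $3k$ nonzero entries, and $\sum_i|\ip g{\chi_{j,i}}|\le2E$. So $F/U$ satisfies \eqref{eq:level} with $\tau=\delta/(5U)\ge2^{-J}$. After rescaling, Proposition~\ref{prop:pyramid} gives an array $z$ with $\|d-z\|_\infty\le\delta$, with probability at least $9/10$.

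\emph{The partition.} For $t\ge0$, let $\mathcal I_t$ be the family of intervals $I_\lambda\subset(0,1)$ with $|z_\lambda|>t$. Find the least $t$ for which some $m$ points meet every member of $\mathcal I_t$. For a finite family of intervals, the greedy algorithm finds a smallest such set of points, and its size is the largest number of pairwise disjoint members. So $t$ and the points can be found by binary search over $0$ and the numbers $|z_\lambda|$.

We claim that $t\le\delta+E/m'$. Indeed, a member of $\mathcal I_{\delta+E/m'}$ has $|d_\lambda|>E/m'$. It therefore contains a jump of $F^*$ or satisfies $\int_{I_\lambda}|g|>E/m'$. At most $k+m'$ such intervals are pairwise disjoint, which proves the claim.

The chosen points cut $(0,1)$ into at most $m+1$ open intervals. Each satisfies the hypothesis of Lemma~\ref{lem:flat} with
\[
\theta=2\delta+E/m'\le3\eps^2E/k .
\]

\emph{The values.} For any interval $I$, choose $j$ with $\eps|I|/8<2^{-j}\le\eps|I|/4$. Let $u_I$ be the sum of the hats of level $j$ lying in $I$. There are at most $8/\eps$ of them, and
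\[
0\le u_I\le\mathbf 1_I,\qquad\int u_I\ge(1-\eps)|I|,\qquad\|u_I\|_*\le C/\eps .
\]
On each interval $I$ of the partition, let $H$ take the value $H_I=\ip{G_z}{u_I}/\int u_I$. All these values can be computed in one sweep through the sorted jumps of $G_z$. By \eqref{eq:resid},
\begin{equation}\label{eq:whole}
|\ip{F-H_I}{u_I}|\le C\delta/\eps .
\end{equation}
Lemma~\ref{lem:flat} gives $|\ip{F-b_I}{u_{I'}}|\le48\theta/\eps$ for every interval $I'\subset I$. Taking $I'=I$ and comparing with \eqref{eq:whole}, we get $|I|\,|H_I-b_I|\le C\theta/\eps$. Therefore
\begin{equation}\label{eq:part}
|\ip{F-H_I}{u_{I'}}|\le C\theta/\eps\qquad\text{for every interval }I'\subset I .
\end{equation}

\emph{The error.} Refine the partition by the jumps of $F^*$. On a resulting piece $I'\subset I$ the function $H-F^*$ is constant, so
\[
(1-\eps)\int_{I'}|H-F^*|\le|\ip{H_I-F^*}{u_{I'}}|\le\int_{I'}|g|+|\ip{F-H_I}{u_{I'}}| .
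\]
Use \eqref{eq:whole} when $I'=I$, and \eqref{eq:part} for the at most $2k$ other pieces. Summing gives
\[
(1-\eps)\|H-F^*\|_1\le\|g\|_1+C(m\delta+k\theta)/\eps\le\|g\|_1+C\eps E .
\]
Since $\|g\|_1\le E$, the result follows.
\end{proof}

\subsection{Algorithm}
Let $a=\lceil C_2N/\eps\rceil$, where $C_2$ is a large absolute constant. The complete procedure is as follows.
\begin{enumerate}
\item Use \eqref{eq:prim} to obtain the required Fourier coefficients of $F=V_a*F_\mu$. Only times $|n|<2a$ occur.
\item Apply Proposition~\ref{prop:hist} to $F$, with $k+1$ jumps, accuracy $\eps/3$ and $U=6$.
\item Return $\nu=dH+S(0)\delta_0$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $E=E_k(\mu)+1/(3N)$, and fix a $k$-sparse $\nu^*$ with $\emd{\mu-\nu^*}\le E$. By \eqref{eq:prim}, we can add a constant to $F_{\nu^*}$ to obtain a step function $F^*$, with at most $k+1$ jumps, such that
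\[
\emd{\mu-\nu^*}=|\mu(\T)-\nu^*(\T)|+\|F_\mu-F^*\|_1 .
\]
Since $\TV(F_\mu)\le2$, \eqref{eq:vp} gives $\|F\|_\infty\le6$ and $\|F-F_\mu\|_1\le\eps E/3$. Apply Proposition~\ref{prop:hist} with $2E$ in place of $E$. With probability at least $9/10$ we get $\|H-F^*\|_1\le\|F_\mu-F^*\|_1+\eps E$. Because $\nu(\T)=\mu(\T)$, this implies
\begin{equation}\label{eq:close}
\emd{\nu-\nu^*}\le(1+\eps)E .
\end{equation}
Hence $\emd{\mu-\nu}\le(2+\eps)E\le(2+\eps)E_k(\mu)+1/N$. The costs are those of Proposition~\ref{prop:hist}.
\end{proof}

\begin{rem}
If only $k$ modes are wanted, let $\nu'$ be a $k$-sparse measure within $E_k(\nu)+\eps E$ of $\nu$. Finding it needs no further samples, although we claim no time bound for this step. By \eqref{eq:close}, $\emd{\mu-\nu'}\le(3+3\eps)E$.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Run the algorithm with $U=CN\sqrt a$. This changes $J$ by at most a constant factor, so at most $M$ distinct times are used. Read time $n$ exactly
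\[
r_n=\Bigl\lceil\frac M{(1+|n|)\log M}\Bigr\rceil
\]
times, and average the readings. The sum of $1/(1+|n|)$ over any $M$ integers is $\bigo(\log M)$, so there are $\bigo(M)$ readings in all.

Let $\zeta_n$ be the averaged error at time $n$. We may regard it as drawn in advance for every $n$, independently of the algorithm. The algorithm then sees exact coefficients of $F+Z$, where $\wh Z(0)=0$ and $\wh Z(n)=\wh V_a(n)(\zeta_{-n}-\zeta_0)/(2\pi\ii n)$ otherwise. For $\Delta=|\zeta_0|+\|Z\|_2$ we have
\[
\E\Delta^2\le C\sigma^2\sum_{n\in\Z}\frac1{(1+|n|)^2r_n}\le\frac{C\sigma^2\log^2M}M .
\]
Thus $\Delta\le C\sigma\log M/\sqrt M$ with probability at least $9/10$. In that case $\|F+Z\|_\infty\le6+2\sqrt a\,\Delta\le U$. Condition on such a noise, and repeat the previous proof with $F+Z$ in place of $F$ and $2E+\Delta$ in place of $2E$. The error increases by $\bigo(\Delta)$, including the error $|\zeta_0|$ in the total mass.
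\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Number of samples}
A small oscillation of width $1/L$ is essentially visible only at times of order $L$. A nonadaptive algorithm does not know $L$. It must therefore be able to locate about $k$ such oscillations from each range of times separately.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda$ be the set of sample times. Put $r=\lfloor k/3\rfloor$, $P=N/k$ and $D=\lceil C_3\Gamma\rceil$, where $C_3$ is a large absolute constant. By hypothesis we may assume $P\ge D^{24}$. Let $q$ be a power of $D^3$ in $[P^{1/4},P^{1/2}]$, and put
\[
L=rq,\qquad\mathcal B_q=\{n:L/D<|n|<2DL\},\qquad T=\lfloor\tfrac14\log_DP\rfloor .
\]
There are at least $\frac1{24}\log_DP$ choices of $q$, and the sets $\mathcal B_q$ are disjoint. It therefore suffices to prove that $\E|\Lambda\cap\mathcal B_q|\ge crT$ for each $q$. We will use the inequality $D^{T+1}L\le N$.

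\emph{The signals.} Let $h=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$ on $\R$. For $u\in\{0,\dots,q-1\}^r$ put
\[
H_u(x)=\frac1r\sum_{s=0}^{r-1}h(Lx-sq-u_s),\qquad X_u=(V_{DL}-V_{L/D})*H_u .
\]
The function $H_u$ has at most $k$ jumps, $\TV(H_u)\le4$ and $\|H_u\|_1=1/L$. It has a periodic primitive of $L^1$ norm $1/(4L^2)$. Hence \eqref{eq:vp} gives
\[
\|X_u-H_u\|_1\le\frac C{DL},\qquad\|X_u\|_1\le\frac6L,\qquad\TV(X_u)\le24 .
\]
Since $H_u-H_v$ has mean zero, \eqref{eq:prim} gives
\begin{equation}\label{eq:sep}
\emd{dH_u-dH_v}\ge\frac12\|H_u-H_v\|_1=\frac{\#\{s:u_s\ne v_s\}}{rL}.
\end{equation}

Choose $u^1,\dots,u^T$ independently and uniformly. Let $Z=\sum_{n\in\mathcal B_q}Z_n\e(nx)$, where the $Z_n$ are independent circular complex Gaussians of variance $\sigma_0^2=1/(400DLN^2)$. With probability at least $0.99$ we have $\|Z\|_2\le1/N$, and then $\TV(Z)\le4\pi/D$. For $1\le t\le T$ put
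\[
F_t=\sum_{t'=t}^TD^{-t'}X_{u^{t'}}+Z .
\]
All samples of $dF_t$ outside $\mathcal B_q$ vanish. Let $Y$ consist of the algorithm's random choices together with the samples of $dF_1$ on $\Lambda\cap\mathcal B_q$. We bound the mutual information $I(u^1,\dots,u^T;Y)$ from both sides.

\emph{Information needed.} From $Y$ and $u^1,\dots,u^{t-1}$ we can compute the samples of $dF_t$ and run the algorithm on them. If $\|Z\|_2\le1/N$, then
\[
\TV(F_t)\le C/D\le1,\qquad\|F_t-D^{-t}H_{u^t}\|_1\le CD^{-t}/(DL).
\]
So, with probability at least $1/2$, the output $\nu$ satisfies
\[
\emd{\nu-D^{-t}dH_{u^t}}\le\frac{C\Gamma D^{-t}}{DL}\le\frac{D^{-t}}{4L}.
\]
Let $v$ minimize $\emd{\nu-D^{-t}dH_v}$. In this event, \eqref{eq:sep} shows that $v$ and $u^t$ differ in at most $r/2$ places. At most $2^rq^{r/2}$ words are that close to a given word. Fano's inequality and the independence of the $u^t$ give
\[
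I(u^t;Y\mid u^1,\dots,u^{t-1})\ge\tfrac12\log\bigl(q^{r/2}/2^r\bigr)-\log2\ge cr\log P .
\]
By the chain rule, $I(u^1,\dots,u^T;Y)\ge crT\log P$.

\emph{Information available.} For fixed $n$ and random $u$, the coefficient $\wh X_u(n)$ is a sum of $r$ independent terms of modulus at most $1/(rL)$. So $\wh F_1(n)-Z_n$ has variance at most $1/(rL^2)$. The set $\Lambda$ is independent of the signal. Conditioning on it and applying the capacity bound for parallel Gaussian channels, we obtain
\[
I(u^1,\dots,u^T;Y)\le\E|\Lambda\cap\mathcal B_q|\,\log\Bigl(1+\frac1{rL^2\sigma_0^2}\Bigr).
\]
Here $1/(rL^2\sigma_0^2)=400DN^2/(rL)\le CDP^2$, so the logarithm is at most $C\log P$. Comparing the two bounds gives $\E|\Lambda\cap\mathcal B_q|\ge crT$.
\end{proof}

\subsection{Approximation factor}
The best constant approximation in $L^1$ is a median. We construct functions whose local means vanish, whose local medians do not, and whose Fourier coefficients are almost all zero.

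\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $w_0$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Put $f=p\Phi_p-1$ and $w=p\Phi_p*w_0$. As $p\to\infty$ we have $\|f\|_1\to2$ and $\|w-w_0\|_1\to0$. Fix $p$, depending only on $\eps$, such that
\[
\|w\|_1\|f\|_1>2-\eps/4,\qquad\|w-w_0\|_1<\eps/8 .
\]
For even $R\in[L,2L]$, put $X_R(x)=w(x)f(Rx)$. Since $X_R(x+\frac12)=-X_R(x)$, the convex function $b\mapsto\|X_R-b\|_1$ is even, and so it is smallest at $0$. Also $\|X_R\|_1\to\|w\|_1\|f\|_1$ as $R\to\infty$. For large $L$ we therefore have
\[
\emd{dX_R}=\|X_R\|_1\ge2-\eps/4 .
\]
On the other hand, $w_0$ has two jumps and $|w|\le1$, so
\[
E_k(\pm dX_R)\le\|X_R+w_0\|_1\le\|f+1\|_1+\|w-w_0\|_1\le1+\eps/8 .
\]
There is a constant $C_\eps$ such that $\TV(X_R)\le C_\eps L$. Take $L=\lfloor\eps N/(4C_\eps)\rfloor$ and $\mu_R=dX_R/(C_\eps L)$. For large $N$ the last two displays give
\[
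(2-\eps)E_k(\pm\mu_R)+1/N<\emd{\mu_R}.
\]
By the triangle inequality, no output is acceptable for both $\mu_R$ and $-\mu_R$.

The samples of $\mu_R$ vanish except at times $sR+s'$ with $0<|s|<p$ and $|s'|<p$. A given time has this form for at most $4p^2$ of the at least $L/2$ choices of $R$. Suppose that the algorithm always reads at most $L/(48p^2)$ samples, and run it on the zero signal. By averaging, there is an $R$ for which it reads such a time with probability at most $1/6$.

Now run it on $\mu_R$ and on $-\mu_R$ with the same random choices. With probability at least $5/6$ both runs see only zeros and return the same output. With probability at least $1/3$ both runs succeed. These events intersect, which is a contradiction.
\end{proof}

\begin{rem}
Both lower bounds hold for the ordinary discrete Fourier transform, that is, for spectra supported on $N^{-1}\Z/\Z$. Each hard spectrum $\mu$ has a density $\psi$ that is a trigonometric polynomial. Its degree is less than $N/2$, after decreasing $L$ by a constant factor in the second proof. The measure $\mu'=N^{-1}\sum_i\psi(i/N)\delta_{i/N}$ has the same samples for $|n|\le N/2$. Bernstein's inequality gives $|\mu'|(\T)\le\|\psi\|_1+\|\psi'\|_1/N\le5|\mu|(\T)$. Applying \eqref{eq:vp} with $a=\lfloor N/4\rfloor$ then gives $\emd{\mu-\mu'}\le C|\mu|(\T)/N$. Replacing $\mu$ by $\mu'$ thus changes only the constants in the proofs.
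\end{rem}

\section{Conclusion}\label{sec:conc}

We have shown that the error criterion proposed in \cite{LWC,CLW}, in its mass-weighted form, can be met for every spectrum by a sub-linear algorithm. For $3\le k\le N^{1-c}$ and any fixed approximation factor above $2$, the nonadaptive sampling complexity is $\Theta(k\log^2N)$. It is attained in time $k^{1+\gamma}\polylog(N)$. For any fixed factor below $2$, a number of samples linear in $N$ is necessary.

Several questions remain. We do not know whether adaptive sampling can remove the second logarithm. Our lower bounds use cancellation and so say nothing about nonnegative spectra. When the output must have at most $k$ modes, we know only that the best factor lies between $2$ and $3$. Our last stage is specific to one dimension. Finally, we have not implemented the algorithm or tried to optimize its constants.

\end{document}
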